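# From One Preference to All: Near-Optimal Oracle Complexity of Distributionally Robust Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective optimization (DR-MOO) minimizes $m$ losses, each under its own worst-case distribution. Yang et al. (2026) find one $\epsilon$-Pareto-stationary point with $\mathcal O(\epsilon^{-4})$ samples, and variance-reduced methods reach $\mathcal O(\epsilon^{-3})$. Neither guarantee lets the user choose the trade-off. Under the assumptions of Yang et al., we compute an $\epsilon$-stationary point for **every preference vector simultaneously** with

$$\tilde{\mathcal O}\big(\epsilon^{-\max\{3,\ (m+3)/2,\ m-1\}}\big)$$

stochastic oracle calls. We prove a matching lower bound for every fixed $m\ge3$. For three objectives, all preferences together thus cost $\tilde{\mathcal O}(\epsilon^{-3})$, the best known rate for a single point, and for four or more this is impossible. The dependence on the failure probability is polylogarithmic. The algorithm moves the preference along a planar random walk and draws warm starts from a tree of earlier iterates.

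## 1 Introduction

Multi-objective optimization (MOO) trains one model for several criteria:

$$\min_{\theta\in\mathbf R^n}\ \Phi(\theta):=[\phi^1(\theta),\dots,\phi^m(\theta)]^\top .$$

In DR-MOO (Yang et al., 2026), each $\phi^i$ is a worst-case risk penalized by an $f$-divergence. The usual goal for nonconvex losses is a point with $\|\nabla\Phi(\theta)w\|\le\epsilon$ for *some* $w$ in the probability simplex $\mathcal W$. The main theorem of Yang et al. reaches this goal with probability $1-\delta$, using order $\delta^{-2}\epsilon^{-2}$ iterations and batches of order $\delta^{-3}\epsilon^{-2}$. They list two limitations: the dependence on $\delta$, and the lack of control over the trade-off.

The second limitation lies in the criterion itself. A stationary point of $\phi^1$ meets it with $w=e_1$, whatever happens to the other objectives. Moreover, users often choose a trade-off only after seeing the alternatives. Running an $\epsilon^{-3}$ solver at each point of an $\epsilon$-grid of preferences provides those alternatives, at a cost of $\epsilon^{-(m+2)}$. This leads to the following question.

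- *What is the oracle complexity of finding a robust stationary point for every preference? Can it be as low as that of finding one point?*

We determine this complexity up to logarithmic factors for all $m\ge3$.

**Our Contributions**

1. We introduce Preference-Walk Descent, which covers the convex hull of any $k$ given preferences with $\tilde{\mathcal O}(\epsilon^{-\max\{3,(k+3)/2,k-1\}})$ oracle calls per objective. Each returned model is also no worse than the initial model under its preference.
2. For any $m$, the case $k\le3$ strengthens the main theorem of Yang et al. in three ways. The rate becomes $\tilde{\mathcal O}(\epsilon^{-3})$, the dependence on $\delta$ becomes $\log^2(1/\delta)$, and a prescribed triangle of preferences replaces one uncontrolled preference.
3. We prove that covering $\mathcal W$ requires $\Omega(\epsilon^{-\max\{(m+3)/2,m-1\}})$ calls for every randomized algorithm. With exact gradients, the complexity is $\tilde\Theta(\epsilon^{-(m-1)})$ for $m\ge3$.

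*Table 1: Exponent of $1/\epsilon$ in the cost of covering all preferences.*

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| One $\epsilon^{-3}$ run per grid point | 4 | 5 | 6 | $m+2$ |
| **Upper bound (Theorem 4.1)** | **3** | **3** | **7/2** | $\mathbf{m-1}$ |
| **Lower bound (Theorem 5.1)** | 5/2 | **3** | **7/2** | $\mathbf{m-1}$ |

## 2 Related Works

**Distributionally robust optimization.** Jin et al. (2021) analyzed the dual of nonconvex penalized DRO and obtained $\mathcal O(\epsilon^{-4})$ complexity. Zhang et al. (2025) improved this to $\mathcal O(\epsilon^{-3})$. The bias bound in our Lemma B.1 is due to Jin et al. Our gradient estimator builds on SPIDER (Fang et al., 2018), its nested and tree-based forms (Zhou et al., 2020; Arora et al., 2023), and median-of-means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

**Gradient-balancing methods in MOO.** MGDA (Désidéri, 2012) and its stochastic variants seek one Pareto-stationary point. The closest recent result is ClipVR-MGDA (Zhuo et al., 2026), which attains $\mathcal O(\epsilon^{-3})$ under mean-square generalized smoothness. This exponent is optimal for one stationary point under mean-square smoothness (Arjevani et al., 2023).

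**Methods for many preferences.** Preference-guided and hypernetwork methods (Mahapatra and Rajan, 2020; Navon et al., 2021) target chosen trade-offs, without a worst-case oracle bound that holds over all of them. Continuation methods (Hillermeier, 2001; Bergou et al., 2021) use warm starts and rely on nondegeneracy or strong convexity. Approximation of convex Pareto curves (Daskalakis et al., 2016) counts calls to a global solver. Random weighting (Lin et al., 2022) draws independent weights to train a single model. Our potential function adapts the offset idea behind Dudley's (1974) approximation of convex bodies. We are not aware of earlier tight bounds for covering all preferences in the nonconvex setting.

## 3 Distributionally Robust MOO

Given nominal distributions $\mathbb P^i$ and a penalty $\lambda>0$, the robust objectives are $\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}\ell^i(\theta;\xi)-\lambda D_f(\mathbb Q\,|\,\mathbb P^i)\}$.

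### 3.1 Dual Formulation and Stationarity for All Preferences

Like Yang et al., we work with the dual form

$$\phi^i(\theta)=\min_{\eta\in\mathbf R}\mathcal L^i(\theta,\eta),\qquad \mathcal L^i(\theta,\eta)=\lambda\,\mathbb E_{\mathbb P^i}f^*\Big(\frac{\ell^i(\theta;\xi)-\eta}{\lambda}\Big)+\eta. \tag{1}$$

The following collects their assumptions, including their standing finiteness and attainment conditions.

**Assumption 3.1.** For every $i\in[m]$:

- Each $\ell^i(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth.
- $\operatorname{Var}\ell^i(\theta;\xi)\le\kappa^2$ for every $\theta$.
- The function $f$ is convex on $[0,\infty)$, with $f(1)=0$ and $f(0)=f(0^+)$, and $f^*$ is $M$-smooth.
- The minimum in (1) is attained, and $\phi^i(\theta_0)-\inf\phi^i\le\Delta$, where $\Delta>0$.

We write

$$\mu=M/\lambda,\qquad \sigma=(2+\mu\kappa)G,\qquad \bar L=(2+\mu\kappa)L+2\mu G^2 .$$

An *oracle call* returns $\ell^i(\theta;\xi)$ and $\nabla\ell^i(\theta;\xi)$ for one objective, one parameter and one sample. The sample may be new or previously drawn, and it is accessible only through such calls. Our algorithm evaluates each sample at most twice, so its sample and oracle complexities agree up to a factor of two.

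**Definition 3.2.** Let $\mathcal A\subseteq\mathcal W$. A map $w\mapsto\theta_w$ is an *$\epsilon$-stationary map on $\mathcal A$* if $\|\nabla\Phi(\theta_w)w\|\le\epsilon$ for every $w\in\mathcal A$.

Here $\nabla\Phi$ has columns $\nabla\phi^i$. Evaluating the map must require no further oracle calls. Each of its values is an $\epsilon$-distributionally robust Pareto-stationary point in the sense of Yang et al.

## 4 Preference-Walk Descent

Let $\mathcal A=\operatorname{conv}\{a_1,\dots,a_k\}\subseteq\mathcal W$. By repeating vertices we may assume $k\ge3$. Set

$$r=k-3,\quad p=\frac{k-1}2,\quad \tilde\epsilon=\frac\epsilon5,\quad \alpha=\frac{\tilde\epsilon}{\bar L},\quad J=\Big\lceil\log_2\frac\sigma{\tilde\epsilon}\Big\rceil,\quad \gamma=\frac{\alpha\tilde\epsilon}{J+1}.$$

Let $N$ be the least power of two with $N\ge k\max\{G/\tilde\epsilon,\ \Delta/(\alpha\tilde\epsilon)\}$. The algorithm uses two structures.

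- **Charts of preferences.** A chart consists of a distinguished vertex $b_0$ and scales $\rho_1,\dots,\rho_{k-1}\in\{1,\frac12,\frac14,\dots,\frac1N\}$. With $b_1,\dots,b_{k-1}$ denoting the other vertices in their original order, define
$$u(x,z)=b_0+\sum_{l=1}^2\frac{\rho_lx_l}{2N}b_l+\sum_{l=1}^r\rho_{l+2}z_lb_{l+2},\qquad x\in[0,3N]^2,\quad z\in\mathcal Z=[\tfrac12,1]^r .$$
This map is affine, with $u\ge0$ and $1\le\|u\|_1\le k+1$. Put $\mathcal B=\{1,\dots,3N-1\}^2$ and $\mathcal Z_N=\mathcal Z\cap\frac1{2N}\mathbf Z^r$. For $r=0$, the set $\mathcal Z$ is a single point.

- **A tree of warm starts.** Each node $\nu$ stores a parameter $\theta_\nu$, an estimate $X_\nu$ of $\nabla\Phi(\theta_\nu)$, and a score $S_\nu\in\mathbf R^m$. Its *level* is the largest $j\le J$ such that $2^j$ divides its depth. Nodes of level $J$, including the root, estimate $X_\nu$ afresh. A node of level $j<J$ corrects the estimate of its ancestor $2^j$ generations above. In both cases the cost is $\tilde{\mathcal O}(4^j)$ calls per objective (Appendix C).

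**Algorithm 1: One episode of Preference-Walk Descent on a chart**

1. Create a root with parameter $\theta_0$ and score $0$, and estimate its gradients. Set $Q=0$. Draw $x$ uniformly from $\mathcal B$.
2. Repeat steps 3 and 4 at most $N^2/4+1$ times, stopping if $x\notin\mathcal B$.
3. For each $z\in\mathcal Z_N$, set $u=u(x,z)$ and $w=u/\|u\|_1$, and do the following.
   - (a) Select a node $\nu$ minimizing $u^\top S_\nu$.
   - (b) If $\|X_\nu w\|\le3\tilde\epsilon$, record $(u,\theta_\nu)$ and proceed to the next $z$.
   - (c) Otherwise let $d=X_\nu w/\|X_\nu w\|$ and give $\nu$ a new child $\nu'$. With $j$ the level of $\nu'$, set
   $$\theta_{\nu'}=\theta_\nu-\alpha d,\qquad S_{\nu'}=S_\nu-\alpha X_\nu^\top d+(3\alpha\tilde\epsilon-2^j\gamma)\mathbf 1,\qquad Q\leftarrow Q+2^{pj}.$$
   - (d) If $Q>Q_{\max}$, abort the episode. Otherwise estimate $X_{\nu'}$ and return to (a).
4. Add to $x$ an independent uniform element of $\{-1,1\}^2$.

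The full method runs $K$ independent episodes on each chart. Given a preference, it rounds to a grid weight $u$ and returns a parameter recorded for $u$. Appendix D specifies $K$, $Q_{\max}$ and the rounding.

### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence of Preference-Walk Descent).** *Let Assumption 3.1 hold, and let $0<\epsilon\le G$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the returned map satisfies*

$$\|\nabla\Phi(\theta_w)w\|\le\epsilon\quad\text{and}\quad w^\top\Phi(\theta_w)\le w^\top\Phi(\theta_0)\qquad\text{for all }w\in\mathcal A .$$

*The method queries at most $\tilde{\mathcal O}(1+(\Delta\bar L/\epsilon^2)^p)$ distinct parameters. Its number of oracle calls per objective is at most*

$$\tilde{\mathcal O}\left(\Big(\frac{\Delta\bar L}{\epsilon^2}\Big)^{p}\Big(\frac\sigma\epsilon\Big)^{\max\{2-p,\,0\}}+\frac{\sigma^2}{\epsilon^2}\right). \tag{2}$$

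*The hidden factor is $C_k\log^{\mathcal O(k)}(2+\sigma/\epsilon+\Delta\bar L/\epsilon^2)\,\log^2(2m/\delta)$, where $C_k$ depends only on $k$.*

For $k=3$, the leading term of (2) is $\Delta\bar L\sigma\epsilon^{-3}$, which has the form of the SPIDER bound for one point. Taking the $a_l$ to be the vertices of $\mathcal W$ gives the upper bounds in Table 1. If exact gradients are available, each node needs one evaluation, so the cost is $\tilde{\mathcal O}(\epsilon^{-(m-1)})$ for $m\ge3$.

The proof appears in Appendix D and rests on three ideas.

- **Two directions of the preference cost only logarithms.** The best score in the tree is concave in the preference, so a mean-zero move cannot increase it in expectation. A planar walk visits each target with probability $\Omega(1/\log N)$. Polylogarithmically many episodes therefore cover the plane.

- **Progress spreads in the other directions.** Lowering the best score by $g$ at one preference lowers its Moreau envelope in $z$ on a ball of radius of order $\sqrt g$. The integral of this envelope drops by order $g^{1+r/2}=g^p$, and it remains concave in the walking coordinates.

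- **Expensive nodes make large improvements.** The scores withhold part of each descent step and release it in amounts $2^j\gamma$ at nodes of level $j$. The preceding estimate then limits the number of level-$j$ nodes to $\tilde{\mathcal O}((2^j\epsilon^2)^{-p})$. Multiplying by their cost $4^j$ and maximizing over $j$ gives (2).

## 5 Lower Bounds

**Theorem 5.1 (Oracle lower bounds).** *Fix $m\ge2$, positive constants $G,L,\kappa,\lambda,\Delta$, and a function $f$ for which Assumption 3.1 can hold. There are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose a randomized algorithm returns an $\epsilon$-stationary map on $\mathcal W$ with probability at least $2/3$ on every instance satisfying the assumption, in every dimension. Then, in the worst case:*

1. *It makes at least $c\,\epsilon^{-(m+3)/2}$ oracle calls.*
2. *It queries at least $c\,\epsilon^{-(m-1)}$ distinct parameters, even if the losses are noiseless.*

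For $m\ge3$, the larger of the two bounds matches Theorem 4.1 up to logarithms. Both come from one construction with a length scale $s$ (Appendix E). It sends order $(s\epsilon)^{-(m-1)/2}$ preferences to disjoint regions of size $s$ and hides a sign in each region. The choices $s=1$ and $s\asymp\epsilon$ correspond to the highest and lowest levels of our tree.

## 6 Conclusion

For fixed $m\ge3$, computing robust stationary points for all preferences has oracle complexity $\tilde\Theta(\epsilon^{-\max\{(m+3)/2,m-1\}})$. Any triangle of preferences can be covered at the rate previously known for a single point. From five objectives on, sampling noise no longer affects the exponent.

# Appendix

## A Limitations and Future Work

Our bounds count oracle calls. The lower bound does not restrict the number of distinct data points when these can be evaluated repeatedly. Scanning the grid and the tree takes polynomial time for fixed $k$, but this time exceeds the oracle count. The estimator also solves scalar monotone equations on stored loss values, which we treat as exact.

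The logarithmic factors are not optimized, and we report no experiments. As usual for nonconvex problems, stationarity does not imply global Pareto optimality. For $m=2$, our bounds under Assumption 3.1 leave a gap between the exponents $5/2$ and $3$. The $\epsilon^{-3}$ lower bound of Arjevani et al. (2023) concerns a different function class.

## B Relevant Properties of $\phi^i$

Fix an objective and omit its index. Define

$$q(\theta,\eta;\xi)=(f^*)'\Big(\frac{\ell(\theta;\xi)-\eta}\lambda\Big),\qquad Y=q\nabla\ell,\qquad h=\mathbb Eq,\qquad \bar Y=\mathbb EY .$$

The weight $q$ is a nonnegative, nondecreasing, $\mu$-Lipschitz function of $\ell-\eta$. By dominated convergence, $\partial_\eta\mathcal L=1-h$ and $\nabla_\theta\mathcal L=\bar Y$, and both are continuous. Since $\mathcal L$ is convex in $\eta$, a dual variable is optimal exactly when $h=1$. Attainment in (1) therefore implies that $(f^*)'$ takes the value $1$.

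**Lemma B.1.** *Let $\|\theta-\theta'\|\le s$, and let $q',Y'$ denote values at $(\theta',\eta')$.*

- *(a) For every $\xi$, $\;q(\theta,\eta'-Gs;\xi)\ge q(\theta',\eta';\xi)\ge q(\theta,\eta'+Gs;\xi)$.*
- *(b) $\operatorname{Var}(Gq)\le\sigma^2$. If $h(\theta,\eta)\le2$, then $\mathbb E\|Y\|^2\le\sigma^2$.*
- *(c) If $|\eta-\eta'|\le Gs$, then $G|q-q'|\le\bar Ls$. If also $h(\theta,\eta)\le2$, then $\mathbb E\|Y-Y'\|^2\le\bar L^2s^2$.*
- *(d) $\phi$ is $\bar L$-smooth, $\|\nabla\phi\|\le G$, and $\|\bar Y(\theta,\eta)-\nabla\phi(\theta)\|\le G|h(\theta,\eta)-1|$.*

*Proof.* Part (a) follows from monotonicity and $|\ell(\theta;\xi)-\ell(\theta';\xi)|\le Gs$.

For (b), Lipschitz continuity gives $\operatorname{Var}q\le\mu^2\kappa^2$. Hence $(\mathbb Eq^2)^{1/2}\le h+\mu\kappa$.

For (c), combine this with $|q-q'|\le2\mu Gs$ and $\|Y-Y'\|\le qLs+G|q-q'|$.

For (d), let $\eta'$ be optimal at $\theta'$. By (a) and the intermediate value theorem, some $\eta$ with $|\eta-\eta'|\le Gs$ is optimal at $\theta$. Then

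$$\mathcal L(\theta,\eta)-\mathcal L(\theta',\eta)\le\phi(\theta)-\phi(\theta')\le\mathcal L(\theta,\eta')-\mathcal L(\theta',\eta').$$

Letting $s=\|\theta-\theta'\|\to0$ and using continuity of $\bar Y$ shows that $\nabla\phi(\theta')=\bar Y(\theta',\eta')$. This vector has norm at most $G$, and smoothness follows from (c).

Finally, let $\eta$ be arbitrary and $\eta^*$ optimal at $\theta$. The difference $q(\theta,\eta;\xi)-q(\theta,\eta^*;\xi)$ has the same sign for all $\xi$. Its mean absolute value is therefore $|h(\theta,\eta)-1|$, which gives the last bound. ∎

## C Gradient Estimation on the Tree

**Lemma C.1 (Robust means and roots).** *Let $R$ be odd, and use $R$ independent batches of at least $72v^2/\varepsilon_0^2$ samples each. Each task below can be performed with failure probability at most $e^{-R/4}$.*

- *(a) Estimate within $\varepsilon_0$ the mean of a random vector with second moment at most $v^2$.*
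- *(b) Find $\eta$ in an interval $I$ with $|\mathbb ED(\eta;\xi)|\le\varepsilon_0$. Here $D(\cdot;\xi)$ is nonincreasing and $\operatorname{Var}D(\eta;\xi)\le v^2$ on $I$. The mean $\mathbb ED$ is continuous, and both it and every batch average have a zero in $I$.*

*Proof.* For (a), call a batch good if its mean is within $\varepsilon_0/3$ of the true mean. By Chebyshev's inequality this has probability at least $7/8$. Return the batch mean that is the center of the smallest ball containing a majority of the batch means. If most batches are good, this ball has radius at most $2\varepsilon_0/3$ and contains a good mean. The error is then at most $\varepsilon_0$.

For (b), take a zero $\hat\eta$ of each batch average, and call the batch good if $|\mathbb ED(\hat\eta)|\le\varepsilon_0$. If $\mathbb ED$ exceeds $\varepsilon_0$ somewhere in $I$, fix $\eta_-\in I$ with $\mathbb ED(\eta_-)=\varepsilon_0$. The event $\mathbb ED(\hat\eta)>\varepsilon_0$ forces $\hat\eta<\eta_-$, so the batch average at $\eta_-$ is nonpositive. This has probability at most $1/72$, and the other side is symmetric. Return the median of the zeros. Since $\{|\mathbb ED|\le\varepsilon_0\}$ is an interval, the median lies in it whenever most batches are good.

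In both cases, Hoeffding's inequality bounds the probability of no good majority by $e^{-2R(3/8)^2}\le e^{-R/4}$. ∎

At a node $\nu$ of level $j$, we apply the lemma to each objective with

$$\varepsilon_0=\frac{\tilde\epsilon}{2(J+1)},\qquad v=2^j\tilde\epsilon,\qquad\text{batch size }288(J+1)^24^j .$$

Each application uses fresh samples.

- **Level $J$.** Obtain $\eta_\nu$ from (b), with $I=\mathbf R$ and $D=G(q(\theta_\nu,\eta;\xi)-1)$. Then estimate the mean of $Y(\theta_\nu,\eta_\nu;\xi)$ by (a). This is the corresponding column of $X_\nu$.
- **Level $j<J$.** Let $\nu^-$ be the ancestor $2^j$ generations above, and let $s=2^j\alpha$. Obtain $\eta_\nu$ from (b), with
$$I=[\eta_{\nu^-}-Gs,\ \eta_{\nu^-}+Gs],\qquad D=G\big(q(\theta_\nu,\eta;\xi)-q(\theta_{\nu^-},\eta_{\nu^-};\xi)\big).$$
Estimate the mean of $Y(\theta_\nu,\eta_\nu;\xi)-Y(\theta_{\nu^-},\eta_{\nu^-};\xi)$ by (a), and add it to the column of $X_{\nu^-}$.

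**Lemma C.2.** *Suppose at most $T$ nodes are estimated, chosen adaptively. With probability at least $1-2mTe^{-R/4}$, every column of every $X_\nu-\nabla\Phi(\theta_\nu)$ has norm at most $\tilde\epsilon$. A level-$j$ node costs $\mathcal O(RJ^24^j)$ calls per objective.*

*Proof.* At level $J$, the required zeros exist because (1) is attained and $(f^*)'$ takes the value $1$. At lower levels they exist by Lemma B.1(a), since $\|\theta_\nu-\theta_{\nu^-}\|\le s$. The variance conditions for the roots follow from Lemma B.1(b,c), because $\sigma\le2^J\tilde\epsilon$ and $\bar Ls=2^j\tilde\epsilon$.

Levels strictly increase along the chain $\nu,\nu^-,(\nu^-)^-,\dots$, so it ends at level $J$ after at most $J+1$ nodes. If all root estimates on this chain succeed, telescoping gives

$$G|h(\theta_\nu,\eta_\nu)-1|\le(J+1)\varepsilon_0=\tilde\epsilon/2 .$$

In particular $h(\theta_\nu,\eta_\nu)\le2$, so Lemma B.1(b,c) also gives the moment condition for the mean estimate. Thus, conditional on any history without a failure, the next estimate fails with probability at most $e^{-R/4}$. There are at most $2mT$ estimates.

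If none fails, telescoping puts each column of $X_\nu$ within $\tilde\epsilon/2$ of $\bar Y(\theta_\nu,\eta_\nu)$. Lemma B.1(d) adds at most $\tilde\epsilon/2$. The cost follows from the batch size. ∎

## D Convergence Analysis of Algorithm 1

Let $\omega_r$ be the volume of the unit ball in $\mathbf R^r$, with $\omega_0=1$. There are $N_c=k(1+\log_2N)^{k-1}$ charts. Set

$$\Lambda=2(k+1)\Delta,\qquad Q_0=\frac{5^r}{\omega_r}\Big(\frac\Lambda\gamma\Big)^p,\qquad \pi_N=\frac1{72(1+\ln N)},$$

$$Q_{\max}=\frac{2Q_0}{\pi_N},\qquad K=\Big\lceil\frac2{\pi_N}\ln\frac{2N_c(N+1)^2}\delta\Big\rceil,\qquad T=N_cK(Q_{\max}+1).$$

Let $R$ be the least odd integer with $R\ge4\ln(4mT/\delta)$.

### D.1 Descent and Covering Lemmas

Define an *ideal episode* by replacing $X_\nu$ with $\nabla\Phi(\theta_\nu)$ whenever some column has error larger than $\tilde\epsilon$. This modification is used only in the analysis. Vector inequalities below are componentwise.

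**Lemma D.1 (Scores).** *In an ideal episode, every node of depth $t$ satisfies*

$$S_\nu\ge\Phi(\theta_\nu)-\Phi(\theta_0)+\tfrac t2\alpha\tilde\epsilon\,\mathbf 1\ge-\Delta\mathbf 1. \tag{3}$$

*A child $\nu'$ of level $j$, created from $\nu$ at weight $u$, satisfies*

$$u^\top S_{\nu'}\le u^\top S_\nu-2^j\gamma. \tag{4}$$

*Proof.* Smoothness, the accuracy of $X_\nu$, and $\bar L\alpha=\tilde\epsilon$ give

$$\Phi(\theta_{\nu'})-\Phi(\theta_\nu)\le-\alpha X_\nu^\top d+\tfrac32\alpha\tilde\epsilon\,\mathbf 1 .$$

Hence each component of $S-\Phi$ changes along this edge by at least $\frac32\alpha\tilde\epsilon-2^j\gamma$. At most $t/2^j$ of the depths $1,\dots,t$ have level $j$. The terms $2^j\gamma$ along the path from the root therefore sum to at most $(J+1)t\gamma=t\alpha\tilde\epsilon$. This proves (3).

A child is created only when $\|X_\nu w\|>3\tilde\epsilon$, so

$$w^\top(S_{\nu'}-S_\nu)=-\alpha\|X_\nu w\|+3\alpha\tilde\epsilon-2^j\gamma\le-2^j\gamma .$$

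Multiplying by $\|u\|_1\ge1$ gives (4). ∎

**Lemma D.2 (Amortized descent).** *The final value of $Q$ in an ideal episode satisfies $\mathbb EQ\le Q_0$.*

*Proof.* For the current tree, define

$$V(x,z)=\min_\nu u(x,z)^\top S_\nu,\qquad F(x,v)=\max_{z\in\mathcal Z}\Big\{V(x,z)-\frac\Lambda2\|z-v\|^2\Big\},\qquad \Psi(x)=\int_{[-2,3]^r}F(x,v)\,dv .$$

For $r=0$ this means $\Psi=V$.

*Range and concavity.* By (3) and the zero score of the root, $-\Lambda/2\le V\le0$. So all values of $\Psi$, over all trees that can arise and all $x\in[0,3N]^2$, lie in one interval of length $5^r\Lambda/2$.

The function $V$ is a minimum of affine functions of $(x,z)$. Partial maximization over a convex set preserves joint concavity, so $F(\cdot,v)$ and $\Psi$ are concave in $x$.

*Effect of a new node.* Suppose $\nu'$ of level $j$ is created at $(x,z_0)$. Put $g=2^j\gamma$ and $A(z)=u(x,z)^\top S_{\nu'}$. Its parent attains $V(x,z_0)$, so (3) and (4) give

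$$-\Lambda/2\le A(z_0)\le V(x,z_0)-g\le-g .$$

In particular $g\le\Lambda/2$.

By (3), each slope $\partial_lA=\rho_{l+2}b_{l+2}^\top S_{\nu'}$ is at least $-\Delta$. The terms of $A(z_0)$ other than $z_{0,l}\partial_lA$ sum to at least $-\Lambda/2$. Since $A(z_0)\le0$ and $z_{0,l}\ge\frac12$, we get $\partial_lA\le\Lambda$. Thus

$$v_0:=z_0-\nabla A/\Lambda\in[-\tfrac12,2]^r .$$

The concave quadratic $z\mapsto A(z)-\frac\Lambda2\|z-v\|^2$ is maximized over $\mathbf R^r$ at $v+\nabla A/\Lambda$. This point is at distance $\|v-v_0\|$ from $z_0$. The new envelope is at most $A$, so the new function $F^+$ obeys

$$F^+(x,v)\le A(z_0)-\frac\Lambda2\|z_0-v\|^2+\frac\Lambda2\|v-v_0\|^2\le F(x,v)-g+\frac\Lambda2\|v-v_0\|^2 .$$

Also $F^+\le F$ everywhere. The ball of radius $\sqrt{g/\Lambda}\le1$ around $v_0$ lies in $[-2,3]^r$, and on it $F$ drops by at least $g/2$. Hence $\Psi(x)$ drops by at least

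$$\frac g2\,\omega_r\Big(\frac g\Lambda\Big)^{r/2}=c_*2^{pj},\qquad c_*:=\frac{\omega_r\Lambda}2\Big(\frac\gamma\Lambda\Big)^p .$$

*Conclusion.* Adding a node does not increase $\Psi(x)+c_*Q$. A walk step has conditional mean zero, stays in $[0,3N]^2$ and leaves the tree unchanged. By Jensen's inequality, it does not increase $\Psi(x)+c_*Q$ in expectation. The episode has boundedly many steps, so $c_*\mathbb EQ\le5^r\Lambda/2$. This is the claim. ∎

The next lemma is a standard estimate for planar walks, included for completeness.

**Lemma D.3 (Hitting probability).** *Start the walk uniformly on $\mathcal B$ and kill it when it leaves $\mathcal B$. It visits any fixed $y\in\{N,\dots,2N\}^2$ by time $N^2/4$ with probability at least $\pi_N$.*

*Proof.* A walk started at $y$ must move distance $N$ in some coordinate to leave $\mathcal B$. By Kolmogorov's inequality, it survives $N^2/4$ steps with probability at least $1-2\cdot\frac14=\frac12$. The killed transition kernel is symmetric. So the expected number of visits to $y$ from a uniform start is

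$$\frac1{|\mathcal B|}\sum_{t=0}^{N^2/4}\mathbb P_y(\text{alive at time }t)\ge\frac1{72}.$$

Conditional on a visit, the Markov property bounds the expected number of visits by

$$\sum_{0\le t\le N^2/8}\Big(\binom{2t}t4^{-t}\Big)^2\le\sum_{0\le t\le N^2/8}\frac1{2t+1}\le1+\ln N .$$

Dividing the two bounds proves the lemma. ∎

### D.2 Proof of Theorem 4.1

**Part I: Every target is recorded.** First let all episodes be ideal. By Lemma D.2 and Markov's inequality, an episode aborts with probability at most $\pi_N/2$.

Fix a chart and $x\in\{N,\dots,2N\}^2$, and regard each episode's walk as drawn in advance. By Lemma D.3, with probability at least $\pi_N/2$ the walk visits $x$ and the episode does not abort. It then records a parameter for $u(x,z)$ for every $z\in\mathcal Z_N$. The probability that some chart and some $x$ are missed in all $K$ episodes is at most

$$N_c(N+1)^2e^{-K\pi_N/2}\le\delta/2 .$$

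The actual method estimates at most $T$ nodes, since each nonroot node adds at least $1$ to $Q$. By Lemma C.2, it coincides with the ideal method except with probability $\delta/2$. We work on the intersection of these two good events.

**Part II: Rounding.** Any $w\in\mathcal A$ equals $u_0/\|u_0\|_1$, where

$$u_0=b_0+\sum_{l=1}^{k-1}c_lb_l,\qquad c_l\in[0,1],$$

and $b_0$ is a vertex with the largest coefficient in a convex representation of $w$.

If $c_l\ge\frac1{2N}$, choose a scale with $c_l\in[\rho_l/2,\rho_l]$ and round $c_l$ up to a multiple of $\rho_l/(2N)$. Otherwise take $\rho_l=1/N$ and round $c_l$ up to $\frac1{2N}$. The result is a weight $u=u(x,z)$ covered by Part I, with $u\ge u_0$ and $\|u-u_0\|_1\le k/(2N)$. Let $\theta_w=\theta_\nu$ be a parameter recorded for $u$.

The recording test and the accuracy of $X_\nu$ give $\|\nabla\Phi(\theta_w)u\|\le4\tilde\epsilon\|u\|_1$. Since $4\tilde\epsilon\le G$ and $kG/N\le\tilde\epsilon$,

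$$\|\nabla\Phi(\theta_w)u_0\|\le4\tilde\epsilon\|u_0\|_1+(4\tilde\epsilon+G)\frac k{2N}\le5\tilde\epsilon\|u_0\|_1 .$$

This proves stationarity.

The bound on $w^\top\Phi(\theta_w)$ is immediate if $\nu$ is the root. Otherwise $u^\top S_\nu\le0$, because $\nu$ was selected in step 3(a). Then (3) and the choice of $N$ give

$$u_0^\top\big(\Phi(\theta_w)-\Phi(\theta_0)\big)\le u^\top\big(\Phi(\theta_w)-\Phi(\theta_0)\big)+\frac{k\Delta}{2N}\le-\frac{\alpha\tilde\epsilon}2+\frac{k\Delta}{2N}\le0 .$$

**Part III: Complexity.** At most $T$ distinct parameters are queried. In each episode, the estimated nonroot nodes satisfy $\sum2^{pj}\le Q_{\max}$. Including the root,

$$\sum4^j\le4^J+Q_{\max}\,2^{J\max\{2-p,\,0\}} .$$

By Lemma C.2, the total cost per objective is $\mathcal O(N_cKRJ^2)$ times this bound. Substituting $2^J\le2\sigma/\tilde\epsilon$ and $\Lambda/\gamma=2(k+1)(J+1)\Delta\bar L/\tilde\epsilon^2$ gives both complexity claims. ∎

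## E Proof of Theorem 5.1

### E.1 Construction

Fix a smooth radial function $b$ with values in $[0,1]$, equal to $1$ on the ball of radius $\frac14$ and to $0$ outside the ball of radius $\frac12$. Let $C_0\ge1$ bound the gradient and Hessian norms of $(z,t)\mapsto b(z)\tanh t$. It can be chosen independently of the dimension. Put $C_1=1+9C_0$ and

$$\beta=\min\Big\{\frac G{5+C_0},\ \frac L{2+C_0},\ \kappa,\ \frac\Delta4,\ \frac1\mu\Big\},\qquad\bar\epsilon=\frac\epsilon\beta .$$

For $s\in[4C_1\bar\epsilon,1]$, set $\zeta=4\bar\epsilon/s\le\frac1{10}$ and $\varrho=8\sqrt m\,C_1\sqrt{s\bar\epsilon}$. For small $\epsilon$, a packing argument on the sphere gives preferences $w_1,\dots,w_H\in\mathcal W$ such that the unit vectors $P_l=-w_l/\|w_l\|$ are $\varrho$-separated and

$$H\ge c_m(s\bar\epsilon)^{-(m-1)/2}. \tag{5}$$

Write $\theta=(y,z,t)\in\mathbf R^m\times\mathbf R^H\times\mathbf R$ and $x=(y,z)$, and take $\theta_0=0$. Let $\operatorname{hub}(t)=t^2/2$ for $|t|\le2$ and $\operatorname{hub}(t)=2|t|-2$ otherwise. Define

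$$\mathcal C=\operatorname{conv}\{(P_l,se_l):l\in[H]\},\qquad U(x)=\operatorname{hub}(\operatorname{dist}(x,\mathcal C)),\qquad \psi_l(\theta)=s^2\,b(z/s-e_l)\tanh(t/s).$$

The vector $\nabla U(x)$ is the projection of $x-\Pi_{\mathcal C}x$ onto the ball of radius $2$. It is therefore $1$-Lipschitz and bounded by $2$. The functions $\psi_l$ have disjoint supports and satisfy

$$|\psi_l|\le\min\{s^2,s|t|\},\qquad 0\le\partial_t\psi_l\le s,\qquad \|\nabla\psi_l\|\le C_0s,\qquad\|\nabla^2\psi_l\|\le C_0 .$$

Given hidden signs $\tau\in\{-1,1\}^H$, let $\xi$ have independent, finitely supported coordinates in $[-1,1]$ with $\mathbb E\xi_l=\tau_l\zeta$. The losses are

$$\ell^i(\theta;\xi)=\beta\Big[y_i+U(x)+\operatorname{hub}(t)+\sum_l\xi_l\psi_l(\theta)\Big].$$

These losses are $G$-Lipschitz and $L$-smooth, with variance at most $\kappa^2$. The minimum in (1) is attained because $\xi$ has finite support and $(f^*)'$ takes the value $1$.

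Since $y_i\ge-1-\operatorname{dist}(x,\mathcal C)$, we have $y_i+U(x)\ge-\frac32$. Thus $\ell^i\ge-\frac52\beta$ everywhere, while $\ell^i(0;\xi)\le\beta$. The value (1) is monotone in the loss and commutes with adding constants, so the initial gap is at most $4\beta\le\Delta$. Assumption 3.1 therefore holds.

### E.2 Stationary Points Reveal the Signs

**Lemma E.1.** *If $\theta=(y,z,t)$ satisfies $\|\nabla\Phi(\theta)w_l\|\le\epsilon$, then $\tau_lt<0$.*

*Proof.* Let $\psi_{l'}$ be the function whose support contains $\theta$. If there is none, choose $l'$ arbitrarily. Let $q^i$ be the optimal weights at $\theta$, so that $\mathbb Eq^i=1$. Lemma B.1(d) gives

$$\beta^{-1}\nabla\Phi(\theta)w_l=\big((w_l,0)+\nabla U(x),\ \operatorname{hub}'(t)\big)+(\tau_{l'}\zeta+\chi)\nabla\psi_{l'}(\theta), \tag{6}$$

where $\chi=\sum_iw_l^i\operatorname{Cov}(q^i,\xi_{l'})$. Each $q^i$ is a nondecreasing $\mu$-Lipschitz function of $\beta\xi_{l'}\psi_{l'}(\theta)$. Hence $\chi$ is zero or has the sign of $t$, and $|\chi|\le\mu\beta|\psi_{l'}|\le s|t|$.

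*Step 1: $t$ is small.* In the last coordinate of (6), the terms $\operatorname{hub}'(t)$ and $\chi\,\partial_t\psi_{l'}$ cannot have opposite signs. So $|\operatorname{hub}'(t)|\le\bar\epsilon+\zeta s=5\bar\epsilon<2$, which gives $|t|\le5\bar\epsilon$.

The last term of (6) then has norm at most $(\zeta+5s\bar\epsilon)C_0s\le9C_0\bar\epsilon$. Consequently

$$\nabla U(x)=-(w_l,0)+E,\qquad\|E\|\le C_1\bar\epsilon\le s/4 .$$

*Step 2: $x$ projects to the $l$-th vertex.* Since $\|\nabla U(x)\|<2$, we have $\nabla U(x)=x-\Pi_{\mathcal C}x$. So $\Pi_{\mathcal C}x$ maximizes $\langle\nabla U(x),\cdot\rangle$ over $\mathcal C$.

For $j\ne l$, put $d=\|P_j-P_l\|\ge\varrho$. Then $w_l^\top(P_j-P_l)=\|w_l\|d^2/2\ge d^2/(2\sqrt m)$, and

$$\big\langle\nabla U(x),\ (P_l,se_l)-(P_j,se_j)\big\rangle\ge\frac{d^2}{2\sqrt m}-C_1\bar\epsilon\,(d+\sqrt2s)>0 .$$

The last inequality uses $d\ge8\sqrt mC_1\bar\epsilon$ and $d^2\ge64mC_1^2s\bar\epsilon$. Thus $\Pi_{\mathcal C}x=(P_l,se_l)$ and $\|z-se_l\|\le\|E\|\le s/4$. In particular $l'=l$ and $b(z/s-e_l)=1$.

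*Step 3: the sign of $t$.* As $|t|/s\le\frac18$, we have $\partial_t\psi_l\ge s/2$. If $\tau_lt\ge0$, then $\tau_l$ times the last coordinate of (6) is at least $\zeta s/2=2\bar\epsilon$. This contradicts the hypothesis. ∎

### E.3 Counting Oracle Calls

Each query lies in the support of at most one $\psi_l$. Its answer depends on the sample only through that coordinate $\xi_l$.

Fix $\tau$, and let $\tau^{(l)}$ be $\tau$ with sign $l$ reversed. Let $\mathsf P$ and $\mathsf P^{(l)}$ be the laws of the transcript and output under these two instances. Consider the event that the last coordinate of $\theta_{w_l}$ has sign $-\tau_l$. By Lemma E.1, it has probability at least $2/3$ under $\mathsf P$ and at most $1/3$ under $\mathsf P^{(l)}$. Hence

$$\operatorname{TV}(\mathsf P,\mathsf P^{(l)})\ge1/3\qquad\text{for every }l. \tag{7}$$

*Proof of claim 1.* Take $s=1$ and $\xi_l\in\{-1,1\}$. Suppose the algorithm makes at most $T_0$ calls. For some $l$, the expected number of calls in the support of $\psi_l$ under $\mathsf P$ is at most $T_0/H$.

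A newly observed copy of $\xi_l$ contributes relative entropy at most $\zeta\ln\frac{1+\zeta}{1-\zeta}\le3\zeta^2$. Repeated observations and other coordinates contribute nothing. The chain rule, Pinsker's inequality and (7) give $3\zeta^2T_0/H\ge2/9$. By (5),

$$T_0=\Omega(H\epsilon^{-2})=\Omega(\epsilon^{-(m+3)/2}).$$

*Proof of claim 2.* Take $s=4C_1\bar\epsilon$ and let $\xi_l=\tau_l\zeta$ be deterministic. Suppose the algorithm queries at most $T_0$ distinct parameters. For some $l$, it queries the support of $\psi_l$ with probability at most $T_0/H$ under $\mathsf P$.

With shared internal randomness, the runs on $\tau$ and $\tau^{(l)}$ agree unless such a query occurs. So (7) gives $T_0\ge H/3$. By (5), this is $\Omega(\epsilon^{-(m-1)})$. ∎
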